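\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bphi}{\bar{\phi}}

\title{A Short Convergence Proof for Balanced Algorithms in\\
Regularized Scale-invariant Low-rank Approximation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized nonnegative low-rank approximations are usually computed by updating
one block of parameters at a time. Cohen and Leplat accelerate such methods by
balancing the factors after each sweep of Majorization-Minimization (MM) updates,
and they prove that the limit points are stationary. Their proof treats the blocks
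in turn, by contradiction, using normalized displacements and quasi-convexity.

We prove their theorem with one inequality and one passage to the limit. The
inequality says that the old and the new value of a block minimize the same
majorizer, up to the cost decrease of the current sweep. It handles all blocks at
once, and the iterates both before and after balancing. Quasi-convexity is not
needed, and balancing may be replaced by any feasible step that does not increase
the cost. An example shows that the term ``coordinate-wise minimum'' in the
original statement must be read in its first-order sense.
\end{abstract}

\section{Introduction}

\subsection{Context}

Low-Rank Approximation (LRA) models such as Nonnegative Matrix Factorization
(NMF)~\cite{LS} describe a dataset by a product of small factors. Scale can be
moved from one factor to another without changing this product. Penalties on the
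factors do depend on the scales, and alternating algorithms can be slow to adjust
them.

Cohen and Leplat~\cite{CL} studied this effect in a general model. They computed
the optimal scales and proposed a Meta-Algorithm that restores them after each
sweep of MM updates. Their main theorem~\cite[Theorem~2]{CL} guarantees that the
limit points of this algorithm are stationary. Our purpose is to give a simpler
proof of it. We first recall the model, then describe the existing proof and what
we remove from it.

\subsection{Notations}

We keep the notation of~\cite{CL} where possible. Column $q$ of a matrix $X_i$ is
$X_i[:,q]$, and $X=\{X_i\}_{i\leq n}$ collects the parameter matrices. A
superscript $k$ is an iteration index. For a vector $d=(d_1,\ldots,d_s)$ made of
$s$ blocks, we write $d_j^0=(0,\ldots,d_j,\ldots,0)$. Directional derivatives are
one-sided: $\phi'(z;d)=\lim_{t\downarrow0}(\phi(z+td)-\phi(z))/t$.

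\subsection{The Homogeneous Regularized Scale-Invariant model}

The Homogeneous Regularized Scale-Invariant (HRSI) problem is to minimize
\begin{equation}\label{eq:hrsi}
  \phi(X)=f(X)+\sum_{i=1}^n\mu_i\sum_{q=1}^r g_i(X_i[:,q]),
  \qquad X_i\in\mathbb{R}^{m_i\times r}.
\end{equation}
Here $\mu_i>0$, and the penalties $g_i$ are lower semi-continuous with values in
$[0,+\infty]$, so that they can encode nonnegativity. The loss $f$ is nonnegative
and continuous on the set $\operatorname{dom}(\phi)$ where all penalties are
finite. There are three structural assumptions.
\begin{itemize}
  \item[\textbf{A1}] For each $q$, the loss is unchanged when the columns
  $X_1[:,q],\ldots,X_n[:,q]$ are multiplied by positive numbers with product one.
  \item[\textbf{A2}] There are degrees $p_i>0$ such that
  $g_i(\lambda x)=\lambda^{p_i}g_i(x)$ for all $\lambda>0$ and all $x$.
  \item[\textbf{A3}] Each $g_i$ vanishes at the origin and nowhere else.
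\end{itemize}

\subsection{Current limitations}

The proof in~\cite[Appendix~E]{CL} adapts an analysis of Block Successive
Upper-bound Minimization (BSUM)~\cite[Theorem~2(a)]{RHL}. It starts from a
convergent subsequence of balanced iterates and supposes that the first block
keeps moving. It normalizes the displacements, extracts a limiting direction, and
uses quasi-convexity to show that a majorizer is constant on a segment. A second
limit argument shows that this segment consists of minimizers, which contradicts
uniqueness. The reasoning is then repeated for each later block.

This construction was designed for costs whose level sets may be unbounded. Since
bounded level sets are a standing assumption in~\cite[Section~3.5]{CL}, it can be
avoided altogether.

\subsection{Contributions and Impact}

Our main contribution is the proof in Section~\ref{sec:proof}, which obtains the
theorem by taking a limit in the single inequality~\eqref{eq:key}.
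\begin{itemize}
  \item The proof is direct. It has no normalized directions, no induction over
  the blocks and no appeal to a general convergence theorem. It extracts limits
  only for the two endpoints of a sweep, whatever the number of blocks.
  \item Three hypotheses of~\cite{CL} go unused: quasi-convexity of the
  majorizers, uniqueness of the optimal scaling, and continuous differentiability
  of the cost.
  \item Balancing enters only through the fact that it does not increase the
  cost. With an acceptance test, it can therefore be attempted at every iteration
  under the constraints $X_i\geq\epsilon$, see Section~\ref{sec:eps}.
\end{itemize}
No result of~\cite{CL} is assumed. The descent property of balancing is reproved
in Section~\ref{sec:balancing}, by an argument that also recovers the results
of~\cite{CL} on balanced solutions and implicit regularization.

\section{Balancing leads to the implicit cost}\label{sec:balancing}

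For $X\in\operatorname{dom}(\phi)$, define
\[
  b_{iq}=p_i\mu_ig_i(X_i[:,q]),\qquad
  \sigma=\sum_{i=1}^n\frac1{p_i},\qquad
  \beta_q=\prod_{i=1}^n b_{iq}^{1/(\sigma p_i)} .
\]
The balancing map $B$ of~\cite[Algorithm~1]{CL} multiplies $X_i[:,q]$ by
$(\beta_q/b_{iq})^{1/p_i}$ if $\beta_q>0$, and by zero otherwise. We call $X$
\emph{balanced} if $b_{iq}=\beta_q$ for all $i$ and $q$. The implicit cost
of~\cite{CL} is
\[
  \psi(X)=f(X)+\sigma\sum_{q=1}^r\beta_q .
\]
The penalty in~\eqref{eq:hrsi} equals $\sum_{q}\sum_i b_{iq}/p_i$. Passing from
$\phi$ to $\psi$ thus replaces weighted arithmetic means by geometric means, which
leads to the following result.

\begin{proposition}[{\cite[Propositions~2--4]{CL}}]\label{prop:balancing}
For every $X\in\operatorname{dom}(\phi)$,
\begin{equation}\label{eq:balancing}
  \phi(B(X))=\psi(X)\leq\phi(X),
\end{equation}
with equality if and only if $X$ is balanced. Consequently, $X$ minimizes $\psi$
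if and only if $B(X)$ minimizes $\phi$, and the minimizers of $\phi$ are exactly
the balanced minimizers of $\psi$.
\end{proposition}

The proof is in Appendix~\ref{app:balancing}. It uses the inequality between the
two means in place of the Lagrange multipliers of~\cite{CL}. This is a known
device for factorized penalties, see for instance Kolb
\textit{et al.}~\cite{Kolb}.

\section{Convergence of the algorithm}

As in~\cite{CL}, we list the $s=nr$ columns of $X$ as blocks
$z=(z_1,\ldots,z_s)$. The feasible set
$\cZ=\cZ_1\times\cdots\times\cZ_s\subseteq\operatorname{dom}(\phi)$ is a product
of closed convex sets. The cost $\phi$ is bounded below and has bounded level
sets.

\subsection{Meta-Algorithm}

\begin{definition}
A function $\bphi_j:\cZ_j\times\cZ\to\mathbb{R}$ is a tight majorizer for block
$j$ if, for all $x\in\cZ_j$ and $z\in\cZ$,
\[
  \bphi_j(x,z)\geq\phi(z_1,\ldots,z_{j-1},x,z_{j+1},\ldots,z_s)
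  \qquad\text{and}\qquad \bphi_j(z_j,z)=\phi(z).
\]
\end{definition}

Sweep $k$ starts at $z^k\in\cZ$ and ends at the point $y^k$ obtained by computing,
for $j=1,\ldots,s$,
\begin{equation}\label{eq:sweep}
  y_j^k\in\argmin_{x\in\cZ_j}\bphi_j(x,h_j^k),
  \qquad\text{where } h_j^k=(y_1^k,\ldots,y_{j-1}^k,z_j^k,\ldots,z_s^k).
\end{equation}
Thus $h_1^k=z^k$, and we set $h_{s+1}^k=y^k$. About the start of the next sweep we
assume only that
\begin{equation}\label{eq:between}
  z^{k+1}\in\cZ\qquad\text{and}\qquad\phi(z^{k+1})\leq\phi(y^k).
\end{equation}

The Meta-Algorithm~\cite[Algorithm~2]{CL} is the case $z^{k+1}=B(y^k)$, for which
the inequality in~\eqref{eq:between} follows from
Proposition~\ref{prop:balancing}. Feasibility of the balanced points is also
required in~\cite{CL}. It is automatic when the $\cZ_j$ are cones, such as
nonnegative orthants. The Meta-Algorithm begins by multiplying the initial guess
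by a scalar $\eta\geq0$ that minimizes the cost. This only selects the starting
point, which is arbitrary here.

\subsection{Convergence guarantees}

Following~\cite[Appendix~E]{CL}, a point $z\in\cZ$ is a \emph{coordinate-wise
minimum} if
\begin{equation}\label{eq:cw}
  \phi'(z;d_j^0)\geq0
  \qquad\text{for all $j$ and all $d_j$ with $z_j+d_j\in\cZ_j$}.
\end{equation}
A second form of this definition, presented as equivalent in~\cite{CL}, is
examined in Section~\ref{sec:definition}. The point $z$ is \emph{stationary} if
$\phi'(z;d)\geq0$ whenever $z+d\in\cZ$. The cost is \emph{regular} at $z$ if
$\phi'(z;d)\geq0$ whenever $\phi'(z;d_j^0)\geq0$ for all $j$. Differentiable costs
are regular, because $d=\sum_j d_j^0$.

The next two statements contain Theorems~1 and~2 of~\cite{CL}.

\begin{theorem}\label{thm:cost}
Let the $\bphi_j$ be tight majorizers, and let the iterates
satisfy~\eqref{eq:sweep} and~\eqref{eq:between}. Then no step increases $\phi$,
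and $\phi(z^k)$ and $\phi(y^k)$ converge to a common limit.
\end{theorem}

\begin{theorem}\label{thm:main}
Assume in addition that, for every block $j$,
\begin{itemize}
  \item[\textbf{H1}] $\bphi_j$ is continuous on $\cZ_j\times\cZ$;
  \item[\textbf{H2}] for every $z\in\cZ$, the function $\bphi_j(\cdot,z)$ has a
  unique minimizer on $\cZ_j$;
  \item[\textbf{H3}] for every $z\in\cZ$ and every $d_j$ with $z_j+d_j\in\cZ_j$,
  the derivative of $\bphi_j(\cdot,z)$ at $z_j$ along $d_j$ equals
  $\phi'(z;d_j^0)$.
\end{itemize}
Then $\{z^k\}$ and $\{y^k\}$ have the same limit points. Each of them is a
coordinate-wise minimum, and is stationary if $\phi$ is regular there.
\end{theorem}

\subsection{Old and new blocks minimize the same majorizer}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Majorization and the choice of $y_j^k$ give
\begin{equation}\label{eq:mm}
  \phi(h_{j+1}^k)\leq\bphi_j(y_j^k,h_j^k)\leq\bphi_j(x,h_j^k)
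  \qquad\text{for all }x\in\cZ_j .
\end{equation}
For $x=z_j^k$, the right-hand side equals $\phi(h_j^k)$ by tightness. Hence
\begin{equation}\label{eq:chain}
  \phi(z^k)=\phi(h_1^k)\geq\cdots\geq\phi(h_{s+1}^k)=\phi(y^k)\geq\phi(z^{k+1}),
\end{equation}
and these values converge because $\phi$ is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The decrease $\delta_k=\phi(z^k)-\phi(y^k)$ tends to zero by
Theorem~\ref{thm:cost}. By~\eqref{eq:chain} we have
$\bphi_j(z_j^k,h_j^k)=\phi(h_j^k)\leq\phi(h_{j+1}^k)+\delta_k$,
so~\eqref{eq:mm} yields
\begin{equation}\label{eq:key}
  \boxed{\;\bphi_j(y_j^k,h_j^k)\;\leq\;\bphi_j(z_j^k,h_j^k)
  \;\leq\;\bphi_j(x,h_j^k)+\delta_k\;}
  \qquad\text{for all $j$ and all }x\in\cZ_j .
\end{equation}
The iterates stay in a bounded level set. Any limit point of $\{z^k\}$ or of
$\{y^k\}$ is therefore a component of a limit point $(z,y)\in\cZ\times\cZ$ of the
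pairs $(z^k,y^k)$. Along the corresponding subsequence, $h_j^k$ tends to
$h_j=(y_1,\ldots,y_{j-1},z_j,\ldots,z_s)$, and \textbf{H1} turns~\eqref{eq:key}
into
\[
  \bphi_j(y_j,h_j)\leq\bphi_j(z_j,h_j)\leq\bphi_j(x,h_j)
  \qquad\text{for all $j$ and all }x\in\cZ_j .
\]
So $y_j$ and $z_j$ both minimize $\bphi_j(\cdot,h_j)$, and \textbf{H2} gives
$y_j=z_j$ for every $j$. Thus $y=z=h_j$.

Now $z_j$ minimizes $\bphi_j(\cdot,z)$ on the convex set $\cZ_j$, so the
derivatives of this function at $z_j$ along feasible directions are nonnegative.
By \textbf{H3}, this is~\eqref{eq:cw}. If $\phi$ is regular at $z$, stationarity
follows by definition.
\end{proof}

\subsection{Related literature}

The segment construction used in~\cite{CL} comes from Razaviyayn, Hong and
Luo~\cite[Theorem~2(a)]{RHL}, who modeled it on the treatment of block coordinate
descent by Bertsekas~\cite[Proposition~2.7.1]{Bertsekas}. The mixed points $h_j^k$
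are standard in such analyses. BSUM remains the usual route to stationarity for
block MM in LRA, see for example the recent work of Leplat~\cite{Leplat}. Peng and
Vidal~\cite{PV} obtain related guarantees on nonconvex sets.

The closest argument to ours is the proof of~\cite[Theorem~2(b)]{RHL}, which
extends work of Tseng~\cite[Theorem~4.1]{Tseng}. These authors already replace
quasi-convexity by compactness, and we owe to them the idea of identifying two
limits through uniqueness of a block minimizer. The proof in~\cite{RHL} first
fixes a position in the cycle by a pigeonhole argument. It then extracts $s+1$
limits, shows that their costs agree, and deduces the minimizing properties of
their blocks. Inequality~\eqref{eq:key} states these properties before any limit
is taken, and the two endpoints of the sweep determine all the other limits. The
gain over that proof is smaller than the gain over~\cite{CL}, since the underlying
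principle is the same. Their result needs uniqueness for only $s-1$ blocks, but it
is stated for uninterrupted cycles and does not include balancing.

Inserting arbitrary descent steps into a convergent method is the classical idea
of spacer steps, associated with the theory of Zangwill~\cite{Zangwill}, see also
Meyer~\cite{Meyer}. To use that theory here, one would check that a sweep is a
closed map with strict descent outside its fixed points, apply a general theorem,
and then treat the unbalanced iterates. The proof above needs none of these as a
separate step.

\section{Showcases}

The two discussions below are not used in the proofs.

\subsection{Balancing with near-zero entries}\label{sec:eps}

For $\beta$-divergence losses, entries are often constrained to be at least
$\epsilon>0$. The point $B(y^k)$ may then be infeasible. Two remedies are offered
in~\cite[Section~3.6]{CL}: clipping, which comes without a guarantee, and ceasing
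to balance once the bound is reached. Consider instead the rule
\[
  c^k=\max(\epsilon,B(y^k)),\qquad
  z^{k+1}=
  \begin{cases}
    c^k & \text{if }\phi(c^k)\leq\phi(y^k),\\
    y^k & \text{otherwise,}
  \end{cases}
\]
where the maximum is taken entrywise. This rule satisfies~\eqref{eq:between}, so
Theorem~\ref{thm:main} applies whenever the majorizers satisfy
\textbf{H1}--\textbf{H3}. Any other feasible candidate $c^k$ may be used,
including the one recommended in~\cite{CL}. We make no claim about clipping
without the test.

\subsection{Coordinate-wise minimum: which definition?}\label{sec:definition}

In~\cite[Appendix~E]{CL}, condition~\eqref{eq:cw} is presented as equivalent to a
condition on values, which on the feasible set reads
\begin{equation}\label{eq:value}
  \phi(z+d_j^0)\geq\phi(z)
  \qquad\text{for all $j$ and all $d_j$ with $z_j+d_j\in\cZ_j$}.
\end{equation}
The proof given there establishes~\eqref{eq:cw}, as ours does. If $\phi$ is convex
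in each block, then $\phi(z+d_j^0)-\phi(z)\geq\phi'(z;d_j^0)$, so
Theorem~\ref{thm:main} also gives~\eqref{eq:value}. This covers multilinear models
with a $\beta$-divergence loss for $\beta\in[1,2]$ and $\ell_p^p$ penalties for
$p\geq1$, hence all three models tested in~\cite{CL}. In general,
however,~\eqref{eq:value} is false.

\begin{proposition}\label{prop:example}
There is a sparse NMF problem, with majorizers satisfying all hypotheses
of~\cite[Theorem~2]{CL}, on which the Meta-Algorithm stays at a point that
violates~\eqref{eq:value}.
\end{proposition}

The example is given in Appendix~\ref{app:example}.

\section{Conclusions and perspectives}

Within one sweep, the old and the new value of each block nearly minimize the same
majorizer, with an error bounded by the decrease of the cost. Together with
boundedness, continuity and uniqueness, this observation proves the convergence
theorem of Cohen and Leplat. What happens between sweeps matters only in that the
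iterates remain feasible and bounded and $\delta_k$ tends to zero.

This leaves considerable freedom in the design of balancing steps. It would be
interesting to know which choices work best under the constraints
$X_i\geq\epsilon$. Like the original theorem, our result concerns limit points
only. Convergence of the whole sequence, and rates that reflect the benefit of
balancing, require further arguments.

\appendix

\section{Proof of the balancing inequality}\label{app:balancing}

We prove Proposition~\ref{prop:balancing}. Fix a column index $q$.

If $\beta_q>0$, the multipliers $(\beta_q/b_{iq})^{1/p_i}$ have product one, so
they leave $f$ unchanged by \textbf{A1}. Since $t\geq1+\log t$ with equality only
at $t=1$,
\[
  \sum_{i=1}^n\frac{b_{iq}}{p_i}
  \geq\beta_q\sum_{i=1}^n\frac1{p_i}\Big(1+\log\frac{b_{iq}}{\beta_q}\Big)
  =\sigma\beta_q ,
\]
with equality if and only if $b_{iq}=\beta_q$ for all $i$.

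If $\beta_q=0$, the inequality $\sum_i b_{iq}/p_i\geq\sigma\beta_q$ and its
equality case are immediate. By \textbf{A3}, one of the columns $X_i[:,q]$ is
null. Multiply it by $t^{1-n}$ and the other $n-1$ columns by $t>0$, then let
$t\to0$. By \textbf{A1} and continuity, setting all $n$ columns to zero leaves $f$
unchanged.

In both cases balancing replaces each $b_{iq}$ by $\beta_q$, by \textbf{A2} and
\textbf{A3}. Summing over $q$ proves~\eqref{eq:balancing} and its equality case.
It follows that $\phi$ and $\psi$ have the same infimum, and the claims about
minimizers can be read off~\eqref{eq:balancing}. \qed

\section{A limit point that does not minimize each block}\label{app:example}

We prove Proposition~\ref{prop:example}. Let $a=11/10$ and $\mu=1/10$. We
approximate $(a,a)^T$ by $xw$, with blocks $x\in\mathbb{R}_+^2$ and
$w\in\mathbb{R}_+$. The loss is the $\beta$-divergence with $\beta=3$, and both
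penalties are $\ell_1$ norms. Up to an additive constant,
\[
  \phi(x,w)=\sum_{l=1}^2\Big(\frac{(x_lw)^3}{3}-\frac{a(x_lw)^2}{2}\Big)
  +\mu(x_1+x_2+w).
\]
This cost is a polynomial. It is coercive on the feasible set because the
divergence is nonnegative. Replacing the concave terms by their tangents, as
in~\cite{FI}, gives the tight majorizers
\[
  \bphi_1(u,(x,w))=\phi(u,w)+\frac a2w^2\|u-x\|_2^2,\qquad
  \bphi_2(v,(x,w))=\phi(x,v)+\frac a2\|x\|_2^2(v-w)^2 ,
\]
which satisfy \textbf{H1} and \textbf{H3}. Each is strictly convex and coercive in
its first argument when the other block is nonzero. Otherwise it is affine with
positive slopes. Both are therefore convex and satisfy \textbf{H2}.

Take $z=((1,0),1)$. Since $1-a+\mu=0$, we have $\nabla\phi(z)=((0,\mu),0)$. By
\textbf{H3} and convexity of the majorizers, both MM updates fix $z$. Balancing
also fixes $z$, because $\|x\|_1=w$. The initial rescaling selects $\eta=1$,
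because
\[
  60\big(\phi(\eta z)-\phi(z)\big)=20\eta^6-33\eta^4+12\eta+1
  =(\eta-1)^2(20\eta^4+40\eta^3+27\eta^2+14\eta+1).
\]
The Meta-Algorithm started at $z$ thus never moves. Nevertheless,
\[
  \phi((1,1),1)-\phi(z)=\frac13-\frac a2+\mu=-\frac7{60}<0,
\]
so~\eqref{eq:value} fails for the first block. \qed

\end{document}
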